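# Muon with Finite Newton–Schulz Iterations Reaches the Spectral Max-Margin at Rate Õ(1/T)

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable multiclass data, the known worst-case bounds on Muon's spectral-margin gap decay at best as $\log T/\sqrt T$, and finite Newton–Schulz (NS) depth enters them as an additional error. We prove a pathwise margin bound that contains no sum of squared learning rates. With a momentum coefficient computed from the loss and a logarithmically growing depth, it gives a gap of $O(\log^2T/T)$ at every iterate. The constants are polynomial in the problem parameters and uniform over datasets. Constant momentum attains the same rate over a prescribed horizon when it is tuned to the margin, which bisection can do. With a Nesterov look-ahead, the training term at any fixed depth becomes $O(1/T^2)$, and depth $\lceil\log_{3/2}T\rceil$ gives a total gap of $O(1/T)$. A four-point dataset shows that this order is optimal for bounded learning rates, and that this depth is optimal up to an additive constant.

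## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an approximately orthogonalized momentum, computed by a few NS iterations. On separable data many classifiers drive the loss to zero. It therefore matters which one Muon selects and how long the selection takes.

Fan et al. (2025) showed that Muon with the exact polar factor maximizes the spectral margin at rate $O(\log T/\sqrt T)$. Anonymous (2026, Theorem 4.1) extended this to finite NS depth by bounding the gap by a training term plus an accumulated distortion. The training term contains $\sum_t\eta_t^2/\sum_t\eta_t$ and $1/\sum_t\eta_t$, so no choice of learning rates $\eta_t$ brings it below order $T^{-1/2}$. In that analysis, the most a depth schedule can do is match the exact-polar guarantee. We ask:

*Can Muon with finitely many NS iterations reach the spectral max-margin faster than $1/\sqrt T$ in the worst case?*

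**Our Contributions.** It can, by nearly a factor $\sqrt T$.

- We prove a pathwise bound without the term $\sum_t\eta_t^2$ (Theorem 4.1). It allows learning rates of order $1/\log t$.
- We obtain the rate $O(\log^2T/T)$ for loss-weighted momentum and for tuned constant momentum, and the rate $O(1/T)$ with a look-ahead (Theorem 4.3).
- We prove lower bounds in time and in depth that hold for every momentum schedule (Proposition 4.2).

The assumptions on the data are those of Anonymous (2026), and so is the NS map. The gain comes from the schedules for learning rate, momentum and depth.

## 2 Related Work

**Muon optimizer.** Chen et al. (2025) and Mustafi et al. (2026) describe continuous-time Muon through Hamiltonian energies. We also use an energy made of a loss term and a momentum term, but we need it to be nearly conserved by the discrete iteration. For analytic symplectic maps, such conservation is classical (Benettin & Giorgilli, 1994). It underlies the analyses of alternating mirror descent by Wibisono et al. (2022) and Katona et al. (2024), and Nan & Kroer (2026) obtain logarithmic regret for that method. Our discrete chain rule adapts an idea of Gelfreich & Vieiro (2018; 2024), who interpolate consecutive iterates and control the error through a complex step parameter.

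**Implicit bias in linear classification.** Gradient descent and steepest descent maximize the margin of their own geometry (Soudry et al., 2018; Gunasekar et al., 2018). Nacson et al. (2019) give the rate $O(\log T/\sqrt T)$ for general norms. Faster rates are known in Euclidean geometry (Ji & Telgarsky, 2021; Ji et al., 2021) and for norms with strongly convex square (Wang et al., 2023), a class that excludes the spectral norm. Accumulating loss-normalized gradients in the momentum, and reading this as acceleration of the dual problem, are due to Ji et al. (2021). Dedicated saddle-point solvers attain $O(1/T)$ on bilinear problems such as margin maximization (Nemirovski, 2004; Nesterov, 2005). Our results concern the iterates of Muon itself.

**Theory of Muon with NS iterations.** The closest work is Anonymous (2026), from which we take the loss transform $F$ and the scalar NS envelope used below. Wu et al. (2026) study NS with a stabilizing constant and recover the spectral margin at rate $O(1/\log T)$ with growing depth. Li & Tsuchiya (2026) observe that finite NS with a fixed normalization is the gradient of a smoothed nuclear norm, and use this to prove stationarity on nonsmooth objectives. We use their potential. With Muon's Frobenius normalization the NS map is not the gradient of this potential, and we bound the discrepancy along the path.

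## 3 Preliminaries

**Notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $x_+=\max\{x,0\}$. The singular values of $X$ are $s_i(X)$, and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm F},\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For complex matrices, transposes and $\langle\cdot,\cdot\rangle$ involve no conjugation, while norms keep their usual meaning. The letter $C$ denotes a universal constant that may change between lines.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$. For $c\ne y_i$ put $A_{ic}=(e_{y_i}-e_c)h_i^\top$. For $W\in\mathbb R^{k\times d}$, the loss and the minimum margin are
$$
\mathcal L(W)=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-\langle A_{ic},W\rangle}\Big),\qquad m(W)=\min_{i,\,c\ne y_i}\langle A_{ic},W\rangle .
$$
Let $\gamma_*=\max_{\|W\|_{\rm op}\le1}m(W)$ and $\widehat\gamma(W)=m(W)/\|W\|_{\rm op}$, with $\widehat\gamma(0)=0$. Define
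$$
\operatorname{gap}(W)=\gamma_*-\widehat\gamma(W)_+ .
$$
Whenever this is less than $\gamma_*$, it equals the usual gap $\gamma_*-\widehat\gamma(W)$.

Let $\nu_{ic}(W)$ be the softmax probability of class $c$ on example $i$, and set
$$
p=\min\{k-1,d\},\qquad \Pi=\frac1n\sum_{i,\,c\ne y_i}\nu_{ic},\qquad \zeta(x)=\frac{1-e^{-nx}}n,\qquad F=\log(e^{n\mathcal L}-1).
$$
Then $-\nabla\mathcal L=\frac1n\sum_{i,\,c\neq y_i}\nu_{ic}A_{ic}$ and $\nabla F=\nabla\mathcal L/\zeta(\mathcal L)$. We abbreviate $\mathcal L_t=\mathcal L(W_t)$, $\Pi_t=\Pi(W_t)$ and $G_t=\nabla\mathcal L(W_t)$.

**Muon.** From any $W_0$ and $M_{-1}=0$, the iteration is
$$
M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad W_{t+1}=W_t-\eta_t\operatorname{NS}_{q_t}(M_t).\tag{1}
$$
We consider two momentum rules. Under each, $M_t$ is a positive multiple of $\sum_{s\le t}w_sG_s$.

- *Loss-weighted momentum:* $w_t=\eta_t/\zeta(\mathcal L_t)$ and $1-\beta_t=w_t/\sum_{s\le t}w_s$.
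- *Constant momentum:* $\eta_t\equiv\eta$, $\beta_t\equiv\beta\in(0,1)$ and $w_t=\eta\beta^{-t}$.

We write $H_T=\sum_{t<T}\eta_t$ and $\sigma_t=\sum_{s\le t}w_s\Pi_s$. The scalar $\sigma_t$ is known before the depth $q_t$ is chosen.

**Newton–Schulz (NS).** For $S\neq0$, let $\operatorname{NS}_q(S)=P_q(S/\|S\|_{\rm F})$, where $P_q$ is the $q$-fold iterate of $X\mapsto\frac32X-\frac12XX^\top X$. On singular values, $P_q$ acts by $\psi_q=\phi^{\circ q}$ with $\phi(s)=\frac32s-\frac12s^3$. Put $\Lambda=(3/2)^q$ and $\Lambda_t=(3/2)^{q_t}$. On $[0,1]$, the map $\psi_q$ is increasing and $\Lambda$-Lipschitz, and $s\le\psi_q(s)\le\min\{1,\Lambda s\}$.

## 4 Main Results

### 4.1 Pathwise Spectral-Margin Bound

Two assumptions are in force throughout.

**Assumption 4.1** (Linear separability). $\gamma_*>0$.

**Assumption 4.2** (Bounded inputs). $\|h_i\|_1\le R$ for all $i$.

Put $B=\sqrt2R$, so that $\|A_{ic}\|_*\le B$ and $\gamma_*\le B$. Put also $R_0=\|W_0\|_{\rm op}$.

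**Theorem 4.1** (Pathwise bound without squared learning rates). *Run (1) with loss-weighted momentum and $\eta_t=1/(32B\lceil\log(t+3)\rceil)$. Let the depths form any nondecreasing sequence with*
$$
(3/2)^{q_t}\le\max\Big\{1,\frac{\gamma_*\sigma_t}{32\,n\sqrt p}\Big\}.\tag{2}
$$
*Then, for every $T\ge2$,*
$$
\mathcal L(W_T)\le\frac1n e^{\Delta_T-\gamma_*H_T},\qquad \operatorname{gap}(W_T)\le\frac{\gamma_*R_0+\Delta_T}{R_0+H_T},\tag{3}
$$
*where*
$$
\Delta_T=n\mathcal L_0+Cn\sqrt p\,\log T+CBp\sum_{t<T}w_t\Pi_t\,(2/3)^{q_t}.
$$
*The path weights satisfy $\eta_t\le w_t\Pi_t\le n\eta_t$.*

**Comparison with earlier bounds.** For fixed $\beta$ and $\eta_t\propto(t+1)^{-1/2}$, Anonymous (2026) obtains
$$
\operatorname{gap}(W_T)\le O\Big(\frac{n\sqrt p\,(1+\log k+\log T)}{\sqrt T}\Big)+\gamma_*\mathcal D_T ,
$$
where $\mathcal D_T$ averages alignment defects of size at most $p(2/3)^{q_t}$. For the exact polar factor, Li et al. (2026) obtain $O\big((n+\log T)/((1-\beta)\sqrt T)\big)$.

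In (3), the training part of the numerator is still logarithmic in $T$, but the denominator is of order $T/\log T$. A change of schedule is necessary for such a gain. With $\eta_t\propto(t+1)^{-1/2}$, the gap can be of order $T^{-1/2}$ (Anonymous, 2026, Theorem B.18).

**From NS depth to a faster rate.** Condition (2) bounds the depth from above. It keeps the NS map smooth on the scale of the momentum increments. The distortion sum favors large depth, so we will use the largest depth that (2) permits.

### 4.2 How NS Depth Determines the Rate

We first identify what no schedule can beat. Part (ii) below extends the fixed-depth obstruction of Anonymous (2026, Proposition 4.2) to every finite time and to arbitrary learning rates and momentum.

**Proposition 4.2** (Lower bounds in time and depth). *For $0<r\le1/3$, take $y_i=i$ and*
$$
h_1=(1,0,r),\quad h_2=(0,1,-r),\quad h_3=(-1,0,r),\quad h_4=(0,-1,-r).
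$$
*Then $\gamma_*\ge1/\sqrt2$, and there is an initialization with $R_0=1$ for which the following holds. Let $W_{t+1}=W_t-\eta_t\operatorname{NS}_{q_t}(Y_t)$, where $\eta_t>0$ and $Y_t$ is any nonzero nonnegative combination of $G_0,\dots,G_t$. For every $T$:*

*(i) $\operatorname{gap}(W_T)\ge r/(1+H_T)$. This also holds with the exact polar factor.*

*(ii) If $q_t\le q$ for all $t$ and $r=(2/3)^q/6$, then $\operatorname{gap}(W_T)\ge(2/3)^q/12$.*

Thus bounded learning rates cannot guarantee a gap of $o(1/T)$. Guaranteeing $O(1/T)$ requires depth at least $\log_{3/2}T-O(1)$.

For the upper bounds, fix any number $0<\underline\gamma\le\gamma_*$ and put $\Gamma=1+BR_0+n\mathcal L_0$.

**Theorem 4.3** (Fast spectral-margin recovery).

***(i) One continuing trajectory.*** *In Theorem 4.1, let $q_t$ be the largest integer satisfying (2) with $\underline\gamma$ in place of $\gamma_*$. Then $q_t\le\log_{3/2}(t+1)$ and, for every $T\ge2$,*
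$$
\operatorname{gap}(W_T)\le\frac{CB\log T}{T}\Big(\Gamma+\frac{B}{\underline\gamma}\,np^{3/2}\log T\Big).\tag{4}
$$

***(ii) Constant momentum.*** *There is a universal $c_0>0$ with the following property. Fix $T\ge2$, a target $g\in(0,B]$, and $0<\theta\le\underline\gamma/(4B(1+n\mathcal L_0))$. Put $N=\lceil\log T\rceil$ and run (1) with*
$$
\eta=\frac{c_0\,\theta\,\underline\gamma}{B^2p^{3/2}N^2},\qquad \beta=e^{-\eta g}.
$$
*Let $b_t$ be the least of $\mathcal L_0,2\mathcal L_0,4\mathcal L_0,\dots$ that is at least $\max_{s\le t}\beta^{-s}\mathcal L_s$. Let $q_t$ be the largest integer with*
$$
(3/2)^{q_t}\le\max\Big\{1,\frac{\underline\gamma\,\sigma_t}{1000\sqrt p\,NB\eta\, b_t}\Big\}.
$$
*Then $q_t\le\log_{3/2}(t+1)$ and*
$$
\operatorname{gap}(W_T)\le\frac{9\Gamma}{\eta T}+(\gamma_*-g)_++\theta\,(g-\gamma_*)_+ .\tag{5}
$$

***(iii) Fixed depth with look-ahead.*** *Fix $q\ge0$, let $\eta_t=\underline\gamma(t+1)/(2nB^2\sqrt p\,(3/2)^q)$, and run*
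$$
W_{t+1}=W_t-\eta_t\operatorname{NS}_q\Big(\sum_{s=1}^t\frac{\eta_{s-1}}{\zeta(\mathcal L_s)}G_s+\frac{\eta_t}{\zeta(\mathcal L_t)}G_t\Big).
$$
*Then, for every $T\ge1$,*
$$
\operatorname{gap}(W_T)\le\frac{4nB^2\sqrt p\,\Gamma}{\underline\gamma}\cdot\frac{(3/2)^q}{T^2}+6Bp\,(2/3)^q.\tag{6}
$$

**Choosing the constant momentum.** Part (ii) uses exactly the recursion of Anonymous (2026), with a constant learning rate. The ratio $g=\log(1/\beta)/\eta$ acts as a target margin, and $g=\gamma_*$ gives a gap of at most $\varepsilon:=9\Gamma/(\eta T)=O(\log^2T/T)$.

The value of $\gamma_*$ need not be known. Suppose $\varepsilon<\underline\gamma$, and accept a target $g$ if its run ends with $\widehat\gamma(W_T)\ge g-\varepsilon$. By (5), every $g\in[\underline\gamma,\gamma_*]$ is accepted. Bisection on $[\underline\gamma,B]$ therefore keeps an accepted left endpoint and a right endpoint that is at least $\gamma_*$. After $1+\lceil\log_2T\rceil$ runs, it returns a classifier with gap at most $\varepsilon+B/T$.

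**Depth for a prescribed horizon.** In part (iii), the NS input is the momentum plus an extra multiple of the current gradient, as in the Nesterov form of Muon (Jordan et al., 2024). Taking $q=\lceil\log_{3/2}T\rceil$ gives $\eta_t\le1/(2B)$ for $t<T$ and $\operatorname{gap}(W_T)=O(1/T)$. This matches both parts of Proposition 4.2.

### 4.3 Proof Sketches

Replacing $(h_i,W_t,\eta_t)$ by $(h_i/B,BW_t,B\eta_t)$ preserves losses and NS outputs, and divides normalized margins by $B$. We therefore set $B=1$ in the proofs of the upper bounds.

We treat both momentum rules through a potential $f(W,u)$ and two scales $\pi\le\ell$:

| Momentum rule | $f(W,u)$ | $\pi(W,u)$ | $\ell(W,u)$ |
|---|---|---|---|
| loss-weighted | $F(W)$ | $\Pi(W)/\zeta(\mathcal L(W))$ | $\pi(W,u)$ |
| constant, $\beta=e^{-\eta g}$ with $0<g\le1$ | $e^{gu}\mathcal L(W)$ | $e^{gu}\Pi(W)$ | $f(W,u)$ |

A subscript $t$ denotes evaluation at $(W_t,H_t)$. Put $S_t=-\nabla_Wf_t$ and $\Sigma_t=-\sum_{s\le t}w_sG_s$. Then $w_t\Pi_t=\eta_t\pi_t$, and (1) becomes
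$$
W_{t+1}=W_t+\eta_tD_t,\qquad D_t=\operatorname{NS}_{q_t}(\Sigma_t),\qquad \Sigma_{t+1}=\Sigma_t+\eta_{t+1}S_{t+1}.\tag{7}
$$
For loss-weighted momentum, separability gives $\|\Sigma_T\|_*\ge\gamma_*H_T$, and we always have $m(W)\ge-F(W)$. It is therefore enough to show that $F(W_t)+\|\Sigma_t\|_*$ grows slowly. We replace the nuclear norm by
$$
K_q(S)=\|S\|_{\rm F}\,\Phi_q\Big(\frac S{\|S\|_{\rm F}}\Big),\qquad \Phi_q(X)=\sum_i\int_0^{s_i(X)}\psi_q(s)\,ds .
$$

**Lemma 4.4** (Finite NS is analytic and nearly a gradient). *Let $S\ne0$ be real with rank at most $p$.*

*(a) $0\le\|S\|_*-K_q(S)\le p\|S\|_{\rm F}/\Lambda$ and $\|\nabla K_q(S)-\operatorname{NS}_q(S)\|_{\rm F}\le p/\Lambda$.*

*(b) The maps $\operatorname{NS}_q$ and $K_q$ extend holomorphically to the complex ball $\|S'-S\|_{\rm F}<\|S\|_{\rm F}/(100\Lambda)$. On this ball, $\|\operatorname{NS}_q\|_{\rm op}\le2$ and $\|\nabla K_q\|_{\rm F}\le C\sqrt p$.*

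Define the energy $E_t^q=f_t+K_q(\Sigma_t)$.

**Lemma 4.5** (Energy balance over exponentially long stretches). *Let $N\ge1$ be an integer and $0<t_1-t_0\le4^N$. Suppose $\eta_t=\eta\le1/(32N)$ for $t_0\le t\le t_1$. Suppose also that, for $t_0\le t<t_1$,*
$$
q_t=q,\qquad \ell_t\le b,\qquad \|\Sigma_t\|_{\rm F}\ge1000N\eta b\Lambda .
$$
*Then*
$$
E^q_{t_1}-E^q_{t_0}\le\eta\sum_{t=t_0}^{t_1-1}\Big(\partial_uf_t+\frac{Cp}{\Lambda}\pi_t\Big)+C\sqrt p\,N\eta b .
$$

The proof differentiates the energy along the iterates with a centered difference of order $2N$. Analyticity makes the chain rule accurate up to a factor $4^{-N}$. The two main terms of the chain rule then cancel after summation, except near the endpoints. A trajectory of length $T$ splits into $O(\log T)$ stretches, which gives Theorem 4.1.

Theorem 4.3(ii) combines the same lemma with a Gronwall argument. Part (iii) follows Nesterov's smoothing argument, with a smoothing scale that moves with the Frobenius normalization. Complete proofs are in the appendices.

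## 5 Discussion and Conclusion

With suitable momentum and logarithmic NS depth, Muon approaches the spectral max-margin at rate $\widetilde O(1/T)$ on every separable dataset. Up to logarithms, no schedule with bounded learning rates does better.

The results have limitations. They assume full gradients, exact arithmetic and the cubic iteration without a stabilizer, and we report no experiments. The rank factor in (4) is $p^{3/2}$, against $\sqrt p$ in the earlier training term. Our distortion term uses the worst-case defect $p(2/3)^{q_t}$ rather than the realized one. The bound of Anonymous (2026) also covers arbitrary depth sequences and arbitrary fixed momentum, and we do not decide whether its logarithm is needed in that setting. Finally, our proofs require finite depth, and we leave open whether exact-polar Muon can attain the same uniform rate.

## Appendix Overview

Appendix A proves Lemma 4.5 and the main results. Appendix B proves Lemma 4.4 and two auxiliary lemmas.

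## A Linear Classification

### A.1 Basic Estimates

**Loss and error probability.** Let $a_i=\sum_{c\ne y_i}\nu_{ic}$. Then $n\Pi=\sum_i a_i$ and $n\mathcal L=-\sum_i\log(1-a_i)$. Also, $n\zeta(\mathcal L)=1-\prod_i(1-a_i)$ lies between $\max_i a_i$ and $\sum_i a_i$. Together with $1-e^{-x}\ge x/(1+x)$, this gives
$$
\frac{\mathcal L}{1+n\mathcal L}\le\zeta(\mathcal L)\le\Pi\le\min\{\mathcal L,\,n\zeta(\mathcal L)\}.\tag{8}
$$
In particular, $1\le\pi\le n$ for loss-weighted momentum.

**Nonnegative combinations.** Say that $S$ has *mass* $\mu>0$ if it is a nonnegative combination of the $A_{ic}$ whose coefficients sum to $\mu$. Its columns are then orthogonal to the all-ones vector, so its rank is at most $p$. Pairing $S$ with a max-margin matrix gives
$$
\gamma_*\mu\le\|S\|_*\le\mu,\qquad \|S\|_{\rm F}\ge\gamma_*\mu/\sqrt p .\tag{9}
$$
The matrix $S_t$ has mass $\pi_t$, and $\Sigma_t$ has mass $\sigma_t$. In particular, all NS inputs are nonzero.

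**From the potential to the margin.** We have $n\mathcal L\le e^F$, $e^{-m}\le e^F$ and $\|W_T\|_{\rm op}\le R_0+H_T$. Hence
$$
F(W_T)\le\Delta-\gamma_*H_T\quad\Longrightarrow\quad \mathcal L_T\le\frac{e^{\Delta-\gamma_*H_T}}n,\quad \operatorname{gap}(W_T)\le\frac{\gamma_*R_0+\Delta}{R_0+H_T}.\tag{10}
$$
Indeed, if $\Delta<\gamma_*H_T$, then $\widehat\gamma(W_T)\ge(\gamma_*H_T-\Delta)/(R_0+H_T)$. Otherwise the stated bound on the gap is at least $\gamma_*$.

**One step.** If $\eta_{t+1}\le\eta_t\le1/32$, then for every $q$,
$$
\pi_{t+1}\le4\pi_t,\qquad \sigma_{t+1}\le5\sigma_t,\qquad |E^q_{t+1}-E^q_t|\le C\sqrt p\,\eta_t\ell_t .\tag{11}
$$
Lemma B.1 gives the first two bounds and $|f_{t+1}-f_t|\le6\eta_t\ell_t$. Every point of the segment from $\Sigma_t$ to $\Sigma_{t+1}$ has positive mass, so Lemma 4.4(b) bounds $\|\nabla K_q\|_{\rm F}$ on it by $C\sqrt p$. The segment has Frobenius length at most $4\eta_t\pi_t$, which proves the third bound.

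### A.2 Proof of the Energy Balance

Write $E_t=E^q_t$ and $\omega=\sqrt p\,\eta b$. By (11), each step changes $E_t$ by at most $C\omega$. This proves Lemma 4.5 if $t_1-t_0<2N$. Otherwise let $I=\{t_0+N,\dots,t_1-N\}$, and let
$$
(\mathsf Dx)_t=\sum_{j=1}^N\kappa_j(x_{t+j}-x_{t-j})
$$
be the centered difference of Appendix B.3. Its coefficients satisfy $\sum_j2j\kappa_j=1$ and $\sum_j j^2|\kappa_j|\le2N$.

**Step 1: the chain rule.** Fix $t\in I$ and put $x_0=(W_t,H_t,\Sigma_t)$. For complex $\xi$, define $\mathcal T_\xi(W,u,\Sigma)=(W^+,u^+,\Sigma^+)$ by
$$
W^+=W+\xi\eta\operatorname{NS}_q(\Sigma),\qquad u^+=u+\xi\eta,\qquad \Sigma^+=\Sigma-\xi\eta\nabla_Wf(W^+,u^+).
$$
The inverse map is explicit: first undo the update of $\Sigma$, then those of $W$ and $u$.

Let $\mathcal U$ be the convex neighborhood of $x_0$ on which Lemmas B.1 and 4.4(b) both apply. For $|\xi|\le2$, one forward or backward step inside $\mathcal U$ moves $W$ by at most $4\eta$ in spectral norm, $u$ by at most $2\eta$, and $\Sigma$ by at most $8\eta b$ in Frobenius norm. By hypothesis,
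$$
4N\eta<\tfrac14,\qquad 8N\eta b<\frac{\|\Sigma_t\|_{\rm F}}{100\Lambda}.
$$
By induction, the points $x_j(\xi)=\mathcal T_\xi^j(x_0)$ with $|j|\le N$ lie in $\mathcal U$ and are holomorphic in $\xi$ for $|\xi|\le2$. At $\xi=1$ they are the true iterates at times $t+j$.

Let $E(W,u,\Sigma)=f(W,u)+K_q(\Sigma)$. The derivative bounds on $\mathcal U$ show that $E(x_j)-E(x_0)$ and $dE(x_0)[x_j-x_0]$ both have modulus at most $C\omega|j|$. The defect $\mathcal R(\xi)$ of Lemma B.2 is therefore bounded by $CN\omega$ for $|\xi|\le2$. It vanishes to order $2N+1$ at zero, so the Schwarz lemma gives $|\mathcal R(1)|\le CN\omega4^{-N}$. That is,
$$
(\mathsf DE)_t\le-\langle S_t,(\mathsf DW)_t\rangle+\eta\,\partial_uf_t+\langle\nabla K_q(\Sigma_t),(\mathsf D\Sigma)_t\rangle+CN\omega4^{-N}.\tag{12}
$$

**Step 2: replacing $\nabla K_q$ by the NS update.** Let $0<|s-t|\le N$. The function
$$
\xi\mapsto\nabla_Wf\big(W_t+\xi(W_s-W_t),\,H_t+\xi(H_s-H_t)\big)+S_t
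$$
vanishes at zero. By Lemma B.1, its nuclear norm is at most $5\pi_t$ for $|\xi|<1/(4\eta|s-t|)$. The Schwarz lemma gives $\|S_s-S_t\|_*\le20\eta|s-t|\pi_t$. By (7),
$$
(\mathsf D\Sigma)_t=\eta S_t+\eta\sum_j\kappa_j\sum_{s=t-j+1}^{t+j}(S_s-S_t),
$$
so $\|(\mathsf D\Sigma)_t\|_{\rm F}\le\eta\pi_t(1+80N\eta)\le4\eta\pi_t$. By Lemma 4.4(a), replacing $\nabla K_q(\Sigma_t)$ by $D_t$ in (12) costs at most $4p\eta\pi_t/\Lambda$.

**Step 3: cancellation.** Again by (7),
$$
\begin{aligned}
\sum_{s\in I}\langle S_s,(\mathsf DW)_s\rangle&=\eta\sum_j\kappa_j\sum_{s\in I}\ \sum_{t:\,-j<s-t\le j}\langle S_s,D_t\rangle,\\
\sum_{t\in I}\langle D_t,(\mathsf D\Sigma)_t\rangle&=\eta\sum_j\kappa_j\sum_{t\in I}\ \sum_{s:\,-j<s-t\le j}\langle S_s,D_t\rangle .
\end{aligned}
$$
Pairs with both indices in $I$ occur in both sums. For each $j$, at most $4j^2$ pairs have exactly one index in $I$, and each satisfies $|\langle S_s,D_t\rangle|\le\pi_s\le4b$. The two sums therefore differ by at most $32N\eta b$.

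Summing (12) over $I$ and using $|I|\le4^N$, we obtain
$$
\sum_{t\in I}(\mathsf DE)_t\le\eta\sum_{t\in I}\Big(\partial_uf_t+\frac{4p}\Lambda\pi_t\Big)+CN\omega .\tag{13}
$$
The summands on the right are nonnegative, so that sum may be extended to $t_0\le t<t_1$.

**Step 4: telescoping.** Put $\widetilde E_t=\sum_j\kappa_j\sum_{s=t-j}^{t+j-1}E_s$. Then $(\mathsf DE)_t=\widetilde E_{t+1}-\widetilde E_t$. The properties of $\kappa_j$ and the one-step bound give $|\widetilde E_t-E_t|\le CN\omega$. The left side of (13) equals $\widetilde E_{t_1-N+1}-\widetilde E_{t_0+N}$, and is thus within $CN\omega$ of $E_{t_1}-E_{t_0}$. ∎

### A.3 Proof of the Pathwise Bound

Let $N_t=\lceil\log(t+3)\rceil$. Since $\sigma_t\le n(t+1)$, condition (2) gives $\Lambda_t\le t+1$. In particular $q_0=0$.

Call step $t$ *exceptional* if $N_{t+1}\ne N_t$. Split the other steps $t<T$ into maximal stretches of consecutive steps with equal depth. The depths are nondecreasing, so there are at most $C\log T$ exceptional steps and stretches in total. We bound the change of $E^q$ across each one, where $q$ is the depth in use.

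- An exceptional step contributes at most $Cn\sqrt p$, by (11).
- A stretch with $q=0$ contributes at most $Cp\sum\eta_t\pi_t/\Lambda_t$, by (11) and $\Lambda_t=1$.
- On a stretch $t_0\le t<t_1$ with $q\ge1$, the value $N=N_t$ is constant for $t_0\le t\le t_1$, and $t_1\le e^N\le4^N$. By (9) and (2), $\|\Sigma_t\|_{\rm F}\ge32n\Lambda\ge1000N\eta n\Lambda$. Lemma 4.5 with $b=n$ bounds the contribution by $Cp\sum\eta_t\pi_t/\Lambda_t+Cn\sqrt p$.

It remains to account for changes of depth. Let $J=\{t<T-1:q_{t+1}>q_t\}\cup\{T-1\}$. For $t\in J$, we replace $K_{q_t}(\Sigma_{t+1})$ by $K_{q_{t+1}}(\Sigma_{t+1})$, or by $\|\Sigma_T\|_*$ if $t=T-1$. By Lemma 4.4(a) and (11), this raises the energy by at most $5p\sigma_t/\Lambda_t$. The depths at times in $J$ are strictly increasing, so
$$
\sum_{t\in J}\frac{\sigma_t}{\Lambda_t}=\sum_{s<T}\eta_s\pi_s\sum_{t\in J,\,t\ge s}\frac1{\Lambda_t}\le3\sum_{s<T}\frac{\eta_s\pi_s}{\Lambda_s}.
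$$
The initial energy is at most $n\mathcal L_0+\eta_0\pi_0$. Adding all contributions gives
$$
F(W_T)+\|\Sigma_T\|_*\le\Delta_T .
$$
Since $\|\Sigma_T\|_*\ge\gamma_*\sigma_T\ge\gamma_*H_T$, Theorem 4.1 follows from (10). The bounds on the path weights follow from (8). ∎

### A.4 The Three Recovery Regimes

**Proof of Theorem 4.3(i).** Put $\rho=\underline\gamma/(32n\sqrt p)$. The chosen depths are nondecreasing and satisfy (2). By maximality,
$$
\Lambda_t\ge\tfrac23\max\{1,\rho\sigma_t\}\ge\tfrac13(1+\rho\sigma_t).
$$
With $\sigma_{-1}=0$, it follows that
$$
\sum_{t<T}\frac{w_t\Pi_t}{\Lambda_t}\le3\sum_{t<T}\frac{\sigma_t-\sigma_{t-1}}{1+\rho\sigma_t}\le\frac3\rho\log(1+\rho\sigma_{T-1})\le\frac3\rho\log T .
$$
Substituting this and $H_T\ge T/(C\log T)$ into (3) proves (4). ∎

**Proof of Theorem 4.3(ii).** Here $\ell_t=\beta^{-t}\mathcal L_t$, $\pi_t=\beta^{-t}\Pi_t$ and $\partial_uf_t=g\ell_t$. Put
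$$
\rho=\frac{\underline\gamma}{1000\sqrt p\,N},\qquad \gamma=\min\{g,\gamma_*\},\qquad \bar\ell_t=\max_{s\le t}\ell_s,\qquad V_t=\ell_t+\|\Sigma_t\|_* .
$$
For small $c_0$ we have $\eta\le\min\{1/(32N),\theta/4\}$. Since $\sigma_s\le(s+1)\eta b_s$, we also have $\Lambda_s\le s+1$.

*Energy estimate.* Fix $1\le t\le T$. Split the steps $s<t$ into maximal stretches on which the pair $(b_s,q_s)$ has a constant value $(b,q)$. While $b_s$ is constant, $q_s$ is nondecreasing, so each value of $b$ occurs in at most $CN$ stretches. On a stretch $t_0\le s<t_1$, maximality of the depth and (11) give
$$
\sigma_{t_1}\le5\sigma_{t_1-1}\le8\Lambda\eta b/\rho .\tag{14}
$$
We claim that
$$
V_{t_1}-V_{t_0}\le\sum_{s=t_0}^{t_1-1}\big[\eta g\ell_s+\eta^2g(\ell_s-\pi_s)\big]+Cp\eta b/\rho .\tag{15}
$$
If $q\ge1$, the depth rule and (9) give $\|\Sigma_s\|_{\rm F}\ge1000N\eta b\Lambda$. Since $T\le4^N$, Lemma 4.5 applies. Together with Lemma 4.4(a), (14) and $N\le1/\rho$, it proves (15).

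If $q=0$, Lemma B.1 gives
$$
\ell_{s+1}\le e^{\eta g}(\ell_s+4\eta\pi_s)\le\ell_s+\eta g\ell_s+\eta^2g(\ell_s-\pi_s)+C\eta\pi_s .
$$
Summing, and using $\|\Sigma_{t_1}\|_*\le\sigma_{t_1}$ and (14), again proves (15).

The distinct values of $b$ sum to at most $4\bar\ell_t$, and $\|\Sigma_0\|_*\le\eta\ell_0$. Hence $\|\Sigma_0\|_*$ and the last terms of (15) add up to at most $C(Np\eta/\rho)\bar\ell_t$. This is at most $\theta\bar\ell_t/4$ when $c_0$ is small enough.

Put $\delta_s=g\ell_s-\gamma\pi_s$, so that $\delta_s\ge g(\ell_s-\pi_s)\ge0$. Summing (15) and using $\|\Sigma_t\|_*\ge\gamma\eta\sum_{s<t}\pi_s$ yields
$$
\ell_t\le\ell_0+(1+\eta)\,\eta\sum_{s<t}\delta_s+\frac\theta4\bar\ell_t .
$$
The right side is nondecreasing in $t$, so it also bounds $\bar\ell_t$. Since $(1+\theta/4)/(1-\theta/4)\le1+\theta$,
$$
\ell_t\le(1+\theta)\Big(\ell_0+\eta\sum_{s<t}\delta_s\Big)\qquad(0\le t\le T).\tag{16}
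$$

*Gronwall argument.* By (8),
$$
\delta_s\le\ell_s\Big(g-\frac\gamma{1+n\beta^s\ell_s}\Big),
$$
and the right side is nondecreasing in $\ell_s$. Define
$$
U_0=(1+\theta)\ell_0,\qquad v_t=n\beta^tU_t,\qquad U_{t+1}=U_t\Big[1+(1+\theta)\eta\Big(g-\frac\gamma{1+v_t}\Big)\Big].
$$
Induction with (16) gives $\ell_t\le U_t$, that is, $n\mathcal L_t\le v_t$. Moreover,
$$
\log\frac{v_{t+1}}{v_t}\le\eta\Big(\theta g-\frac{(1+\theta)\gamma}{1+v_t}\Big).\tag{17}
$$
We have $\theta\le1/4$, $v_0\le\frac54n\mathcal L_0$ and $\underline\gamma g\le\gamma$. The hypothesis on $\theta$ therefore gives $\theta g\le\gamma/(2(1+v_0))$. By induction, $v_t$ is decreasing and the right side of (17) is at most $-\eta\gamma/(2(1+v_t))$. Consequently,
$$
v_t-v_{t+1}\ge\frac{\eta\gamma v_t}{4(1+v_t)},\qquad\text{and so}\qquad \sum_{t<T}\frac{\eta\gamma v_t}{1+v_t}\le4v_0 .
$$
Write $1/(1+v_t)=1-v_t/(1+v_t)$ in (17) and sum over $t<T$ to get
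$$
\log v_T\le\log v_0+5v_0-\eta T\big(\gamma-\theta(g-\gamma)\big).
$$
Finally, $e^x-1\le xe^x$ and $7v_0\le9n\mathcal L_0$ give
$$
F(W_T)\le v_T+\log v_T\le9n\mathcal L_0-\eta T\big(\gamma-\theta(g-\gamma)\big).
$$
Now (10) proves (5). ∎

**Proof of Theorem 4.3(iii).** In this proof, let $S_t=-\nabla F(W_t)$, which has mass $\pi_t\in[1,n]$. Put
$$
\Sigma_t=\sum_{s=1}^t\eta_{s-1}S_s,\qquad Y_t=\Sigma_t+\eta_tS_t,\qquad \tau_t=\|Y_t\|_{\rm F},\qquad D_t=\operatorname{NS}_q(Y_t).
$$
Then $W_{t+1}=W_t+\eta_tD_t$ and $\Sigma_{t+1}=Y_t+\eta_t(S_{t+1}-S_t)$.

*The loss term.* Expanding $e^{n\mathcal L}-1$ shows that $F$ is a log-sum-exp of linear functions, so it is convex. The function $x\mapsto\log(e^{nx}-1)$ is concave, and the Hessian of $\mathcal L$ is an average of variances. Hence
$$
\nabla^2F[V,V]\le\frac{\nabla^2\mathcal L[V,V]}{\zeta(\mathcal L)}\le\frac{\Pi}{\zeta(\mathcal L)}\|V\|_{\rm F}^2\le n\|V\|_{\rm F}^2 .
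$$
The standard co-coercivity inequality for smooth convex functions gives
$$
F(W_{t+1})-F(W_t)\le-\eta_t\langle S_{t+1},D_t\rangle-\frac1{2n}\|S_{t+1}-S_t\|_{\rm F}^2 .\tag{18}
$$

*The momentum term.* Extend $\psi_q$ from $[-1,1]$ to an odd function that equals $1$ on $[1,\infty)$. The extension is nondecreasing and $\Lambda$-Lipschitz. Define $\Phi_q$ using this extension, and put $Q_\tau(S)=\tau\Phi_q(S/\tau)$.

For an even, convex, differentiable $\Psi$, the function $\sum_i\Psi(s_i(X))$ is convex and differentiable, and its gradient applies $\Psi'$ to the singular values (Lewis, 1995). Thus $Q_\tau$ is convex and $\nabla Q_{\tau_t}(Y_t)=D_t$.

The gradient of $Q_\tau$ is $(\Lambda/\tau)$-Lipschitz. To see this, note that symmetric matrices $X,X'$ with orthonormal eigenpairs $(\lambda_i,x_i)$ and $(\lambda'_j,x'_j)$ satisfy
$$
\|\psi_q(X)-\psi_q(X')\|_{\rm F}^2=\sum_{i,j}\big(\psi_q(\lambda_i)-\psi_q(\lambda'_j)\big)^2(x_i^\top x'_j)^2\le\Lambda^2\|X-X'\|_{\rm F}^2 .
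$$
Rectangular matrices reduce to this case through the dilation $\left(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\right)$.

Smoothness between $Y_t$ and $\Sigma_{t+1}$, and convexity between $Y_t$ and $\Sigma_t$, now give
$$
Q_{\tau_t}(\Sigma_{t+1})-Q_{\tau_t}(\Sigma_t)\le\eta_t\langle S_{t+1},D_t\rangle+\frac{\Lambda\eta_t^2}{2\tau_t}\|S_{t+1}-S_t\|_{\rm F}^2 .\tag{19}
$$
Write $\eta_t=\alpha(t+1)$ with $\alpha=\underline\gamma/(2n\sqrt p\,\Lambda)$. The mass of $Y_t$ is at least $H_{t+1}\ge\eta_t^2/(2\alpha)$, so (9) gives $\tau_t\ge n\Lambda\eta_t^2$. The right sides of (18) and (19) therefore have a nonpositive sum.

*The moving normalization.* Let $S$ have rank at most $p$, and put $X=S/\tau$. By the envelope (20) below,
$$
\partial_\tau Q_\tau(S)=-\sum_i\int_0^{s_i(X)}\big(\psi_q(s_i(X))-\psi_q(s)\big)\,ds\in[-p/\Lambda,0].
$$
Also $Q_\tau(S)\to\|S\|_*$ as $\tau\downarrow0$. Summing (18) and (19), and using $\Sigma_0=0$, gives
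$$
F(W_T)+\|\Sigma_T\|_*\le F(W_0)+\frac p\Lambda\Big[\tau_{T-1}+\sum_{t=1}^{T-1}(\tau_{t-1}-\tau_t)_+\Big].
$$
The bracket equals $\tau_0+\sum_{t=1}^{T-1}(\tau_t-\tau_{t-1})_+$. Since $Y_t-Y_{t-1}=(\eta_{t-1}+\eta_t)S_t-\eta_{t-1}S_{t-1}$, it is at most
$$
3\sum_{t<T}\eta_t\pi_t\le3\alpha n+6\mu,
$$
where $\mu=\sum_{s=1}^T\eta_{s-1}\pi_s\ge H_T$ is the mass of $\Sigma_T$.

If $6p/\Lambda\ge\gamma_*$, then (6) is trivial. Otherwise $3\alpha np/\Lambda\le1$, and (9) gives
$$
F(W_T)\le n\mathcal L_0+1-(\gamma_*-6p/\Lambda)H_T .
$$
By (10), $\operatorname{gap}(W_T)\le\Gamma/H_T+6p/\Lambda$. Since $H_T\ge\alpha T^2/2$, this proves (6). ∎

### A.5 Time and Depth Lower Bounds

**Proof of Proposition 4.2.** The matrix $X$ with rows $h_i^\top$ factors as $X=Q\operatorname{diag}(\sqrt2,\sqrt2,2r)$, where $Q\in\mathbb R^{4\times3}$ has orthonormal columns. Take $W_0=Q\operatorname{diag}(1,1,0)$.

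Consider $W=Q\operatorname{diag}(a,a,a')$ with $a>0$ and $0\le a'\le a$. Each example has margin $a/\sqrt2+ra'$ against the two cyclically adjacent classes, and margin $\sqrt2a$ against the opposite class. Hence $\widehat\gamma(W)=1/\sqrt2+ra'/a$. Taking $a'=a$ shows that $\gamma_*\ge1/\sqrt2+r$, and so
$$
\operatorname{gap}(W)\ge r(1-a'/a).
$$

Let $Z$ be the cyclic shift of the four classes. At such a $W$, the negative gradient is a positive combination of
$$
(2I-Z-Z^{-1})X=Q\operatorname{diag}(2\sqrt2,2\sqrt2,8r)\quad\text{and}\quad (I-Z^2)X=Q\operatorname{diag}(2\sqrt2,2\sqrt2,0).
$$
By induction, $-Y_t/\|Y_t\|_{\rm F}=Q\operatorname{diag}(s,s,s')$ with $0\le s'\le3rs\le s$, and $W_t$ keeps the form above. Step $t$ increases $a$ by $\eta_t\psi_{q_t}(s)$ and $a'$ by $\eta_t\psi_{q_t}(s')$.

For (i), monotonicity of $\psi_{q_t}$ gives $a-a'\ge1$ at all times, while $a\le1+H_T$ at time $T$. The same holds for the polar factor.

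For (ii), $\psi_{q_t}(s')\le3r\Lambda s=s/2\le\psi_{q_t}(s)/2$. Hence $a'\le a/2$ at all times, and the gap is at least $r/2$. ∎

## B Technical Lemmas

### B.1 Polynomial Bounds

**Proof of Lemma 4.4.** For $s\in[0,1]$,
$$
1-\phi(s)=(1-s)^2(1+s/2),\qquad (1-s)(1+s/2)^2=1-\tfrac34s^2-\tfrac14s^3\le1 .
$$
Thus $1-\phi(s)\le(1-s)^{3/2}$. Iterating gives the envelope of Anonymous (2026):
$$
1-\psi_q(s)\le(1-s)^\Lambda,\qquad \int_0^1(1-\psi_q(s))\,ds\le\frac1\Lambda .\tag{20}
$$

(a) Let $X=S/\|S\|_{\rm F}$. Then
$$
\|S\|_*-K_q(S)=\|S\|_{\rm F}\sum_i\int_0^{s_i(X)}(1-\psi_q(s))\,ds,
$$
and (20) gives the first claim. The function $\Phi_q$ is the trace of a polynomial in $X^\top X$, and its gradient is $P_q$. Therefore
$$
\nabla K_q(S)=P_q(X)-\big(\langle X,P_q(X)\rangle-\Phi_q(X)\big)X .\tag{21}
$$
The scalar in parentheses equals $\sum_i\int_0^{s_i(X)}(\psi_q(s_i(X))-\psi_q(s))\,ds$. It lies in $[0,p/\Lambda]$ by (20).

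(b) At a real $X$ with $\|X\|_{\rm op}\le1$, one NS step has derivative $\frac32I-\frac12\mathcal J$, where
$$
\mathcal JV=VX^\top X+XV^\top X+XX^\top V .
$$
The operator $\mathcal J$ is the Hessian of $\frac14\operatorname{tr}((X^\top X)^2)$, so it is symmetric. Its norm is at most $3$. It is positive semidefinite because $\langle V,XV^\top X\rangle\ge-\|X^\top V\|_{\rm F}^2$. The derivative of one step thus has norm at most $3/2$ with respect to $\|\cdot\|_{\rm F}$, also on complex matrices.

Let $X'$ be complex and put $\epsilon_j=\|P_j(X')-P_j(X)\|_{\rm F}$. Expanding the cubic gives
$$
\epsilon_{j+1}\le\tfrac32\epsilon_j+\tfrac32\epsilon_j^2+\tfrac12\epsilon_j^3\le\tfrac32\epsilon_j(1+2\epsilon_j)\qquad\text{if }\epsilon_j\le1 .
$$
Suppose $\epsilon_0\le1/(16\Lambda)$. Then $\epsilon_j\le2(3/2)^j\epsilon_0\le1/8$ for all $j\le q$. This follows by induction, since the inductive hypothesis gives
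$$
\prod_{i<j}(1+2\epsilon_i)\le\exp\Big(4\epsilon_0\sum_{i<q}(3/2)^i\Big)\le e^{1/2}<2 .
$$
Now take $X=S/\|S\|_{\rm F}$. We have $\|P_q(X)\|_{\rm F}\le\sqrt p$ and $0\le\Phi_q(X)\le\|X\|_*\le\sqrt p$. On the complex ball of radius $1/(16\Lambda)$ about $X$, it follows that
$$
\|P_q\|_{\rm op}\le2,\qquad \|P_q\|_{\rm F}\le2\sqrt p,\qquad |\Phi_q|\le2\sqrt p .
$$

It remains to treat the normalization. By homogeneity assume $\|S\|_{\rm F}=1$, and let $\epsilon=\|S'-S\|_{\rm F}<1/(100\Lambda)$. The principal root $\tau=\langle S',S'\rangle^{1/2}$ is holomorphic and satisfies $|\tau-1|\le2\epsilon+\epsilon^2$. Hence $X'=S'/\tau$ satisfies $\|X'-X\|_{\rm F}\le4\epsilon<1/(16\Lambda)$. The required extensions are $P_q(X')$ and $\tau\Phi_q(X')$. Formula (21) remains valid with $X'$ in place of $X$, and it gives the gradient bound. ∎

### B.2 Analyticity of the Loss Potentials

**Lemma B.1.** *Let $B=1$ and let $(W,u)$ be real. For either momentum rule, $f$ extends holomorphically to the set $\|W'-W\|_{\rm op}<1/4$, $|u'-u|<1/4$. On this set,*
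$$
\|\nabla_Wf\|_*\le4\pi(W,u),\qquad |\partial_uf|\le2\ell(W,u).
$$
*At its real points, $\pi(W',u')\le4\pi(W,u)$.*

*Proof.* Put $z_{ic}=\langle A_{ic},W'-W\rangle$, so that $|z_{ic}|<1/4$. Passing from $W$ to $W'$ multiplies the partition function of example $i$ by
$$
1+\sum_{c\ne y_i}\nu_{ic}(W)(e^{-z_{ic}}-1).
$$
This factor is within $e^{1/4}-1<0.29$ of one. Hence $\mathcal L$ extends holomorphically, and
$$
|\nu_{ic}(W')|\le\frac{1.29}{0.71}\,\nu_{ic}(W)\le2\nu_{ic}(W).
$$
It follows that $\|\nabla\mathcal L(W')\|_*$ and $|\Pi(W')|$ are at most $2\Pi(W)$. By (8),
$$
|\mathcal L(W')-\mathcal L(W)|\le\Pi(W)/2\le\mathcal L(W)/2 .
$$
Since $|e^{g(u'-u)}|\le1.29$, all claims for constant momentum follow.

For loss-weighted momentum, we have $\operatorname{Re}\mathcal L(W')\ge\mathcal L(W)/2$. Therefore
$$
\operatorname{Re}\zeta(\mathcal L(W'))\ge\zeta(\mathcal L(W)/2)\ge\zeta(\mathcal L(W))/2 .
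$$
So $F=n\mathcal L+\log(n\zeta(\mathcal L))$ is holomorphic. The claims follow from $\nabla F=\nabla\mathcal L/\zeta(\mathcal L)$ and $\partial_uf=0$. ∎

### B.3 A Discrete Chain Rule

For $1\le j\le N$, let
$$
\kappa_j=\frac{(-1)^{j+1}(N!)^2}{j\,(N-j)!\,(N+j)!}.
$$
Differentiating the Lagrange interpolant on the nodes $-N,\dots,N$ shows that
$$
\sum_{j=1}^N\kappa_j\big(h(j)-h(-j)\big)=h'(0)\tag{22}
$$
for every polynomial $h$ of degree at most $2N$. In particular, $\sum_j2j\kappa_j=1$. Moreover,
$$
j|\kappa_j|=\prod_{i=1}^j\Big(1-\frac{2i-1}{N+i}\Big)\le e^{-j^2/(2N)},\qquad\text{so}\qquad\sum_jj^2|\kappa_j|\le N+\sqrt N\le2N .
$$

**Lemma B.2.** *Let $\mathcal T_\xi(x)$ be holomorphic in $(x,\xi)$ near $(x_0,0)$, with $\mathcal T_0$ the identity. Put $x_j(\xi)=\mathcal T_\xi^j(x_0)$ for $j\in\mathbb Z$, and let $E$ be holomorphic near $x_0$. Then, as $\xi\to0$,*
$$
\mathcal R(\xi):=\sum_{j=1}^N\kappa_j\Big(E(x_j)-E(x_{-j})-dE(x_0)[x_j-x_{-j}]\Big)=O(\xi^{2N+1}).
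$$

*Proof.* Consider formal power series in $\xi$ whose coefficients are holomorphic germs at $x_0$. Let $\mathcal C$ act on them by composition with $\mathcal T_\xi$. The operator $\mathcal C-I$ raises the order in $\xi$ by at least one. Hence $\mathcal C^j=\sum_{i\ge0}\binom ji(\mathcal C-I)^i$ for every integer $j$. Applying this to the coordinate functions shows that the coefficient of $\xi^i$ in $x_j(\xi)$ is a polynomial $X_i(j)$ of degree at most $i$.

Put $X(\lambda,\xi)=\sum_{i\le2N}X_i(\lambda)\xi^i$, so that $X(0,\xi)=X(\lambda,0)=x_0$. Expanding $E$ at $x_0$ shows that the coefficient of $\xi^i$ in $E(X(\lambda,\xi))$ is also a polynomial in $\lambda$ of degree at most $i$. Apply (22) to each coefficient with $i\le2N$. Modulo $\xi^{2N+1}$, this gives
$$
\mathcal R(\xi)\equiv\partial_\lambda E(X(\lambda,\xi))\big|_{\lambda=0}-dE(x_0)\big[\partial_\lambda X(0,\xi)\big],
$$
which vanishes by the ordinary chain rule. ∎
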